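Claude

*Autonomous unpublished manuscript*

CYBERNETICS AND CONTROL THEORY

# ON THE NUMBER OF EXTREMALS NEEDED IN A PROBLEM OF OPTIMAL DISCRETE CONTROL

A. I. Propoi ⁽¹⁾ proposed to minimize a convex terminal cost for a linear discrete system by repeatedly solving the maximum condition and correcting the adjoint vector with the gradient of the cost. We establish two limits of this iteration, both for systems with a single control. First, in dimension at least three it can miss the optimum by an arbitrary factor, for every differentiable non-Euclidean norm of the terminal error. Second, for the squared Euclidean norm and regular steps, the best convex combination of its first $k$ extremals can have normalized error of order at least $1/(k\ln^4k)$, with dimension and horizon $O(k^2)$. The same bound holds for Gilbert's method and the fully corrective method. These methods are therefore polynomially suboptimal: we give a randomized modification whose expected error, for smooth convex costs and a control set of fixed dimension, is $O(k^{-4/3}\ln^{5/3}k)$, independently of the state dimension and the horizon. The main lower bound comes from making a reachable set imitate a simplex along the course of the computation.

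For a quadratic cost the iteration is the method of Frank and Wolfe ⁽²⁾, versions of which were developed for control by Gilbert ⁽³⁾ and Barr ⁽⁴⁾. Its error $O(1/k)$ is sharp on a simplex, because few vertices cannot approximate the optimum ⁽⁵⁾, ⁽⁶⁾. That argument is unavailable with one control: by binary expansion, $k$ bang-bang controls approximate any reachable point exponentially well. The bound of Canon and Cullum ⁽⁷⁾ concerns the iterate, not the convex hull of the extremals. The faster rates known to us depend on the dimension and shape of a polytope ⁽⁸⁾ or on curvature-type assumptions ⁽⁹⁾, ⁽¹⁰⁾. Recent lower bounds for strongly convex sets are in ⁽¹¹⁾, ⁽¹²⁾. For the $\ell_1$ norm the iteration is sign descent, whose failure was shown in ⁽¹³⁾.

We study the system

$$x(i+1)=Ax(i)+\varphi(u(i)),\qquad u(i)\in U\qquad(i=0,\dots,N-1)\tag{1}$$

in $\mathbb R^n$, with $x(0)$ given, under the following conditions:

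1. The matrix $A$ is nonsingular, and $\varphi(U)$ is a compact convex set of dimension $r\ge1$.
2. The terminal cost $F$ is convex on $\mathbb R^n$.

The reachable set is

$$R=A^Nx(0)+\sum_{i=0}^{N-1}A^i\varphi(U).\tag{2}$$

We write $(p,x)$ for the scalar product, $|x|$ for the Euclidean norm, and $D$ for the Euclidean diameter of $R$.

**Problem 1.** Minimize $F$ on $R$. The minimal value is denoted by $F^0$.

**Problem 2.** For a given $p$, find a point $x(p)\in R$ maximizing $(p,x)$.

As shown in ⁽¹⁾, Problem 2 splits into $N$ one-step maximizations along the adjoint trajectory ending at $p$. We call $x(p)$ an extremal. We count solutions of Problem 2 and consider methods that have no other access to the system. The iteration of ⁽¹⁾ is

$$x_j=x(p_j),\qquad p_{j+1}=p_j-\varepsilon_j\nabla F(x_j),\qquad\varepsilon_j>0.\tag{3}$$

Normalizing the vectors $p_j$ amounts to changing the $\varepsilon_j$.

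Every parallelepiped $y+\sum_{i<N}[0,b_i]$ with linearly independent $b_i$ is a set (2) with $r=1$. Indeed, take $U=[0,1]$ and $\varphi(u)=ub_0$, let $A$ cyclically permute a basis beginning with $b_0,\dots,b_{N-1}$, and put $x(0)=A^{-N}y$.

We first show that the convergence asserted in ⁽¹⁾ does not hold for general convex costs.

**Theorem 1.** *Let $n\ge3$, and let $F$ be a norm that is differentiable away from $0$ and is not induced by a scalar product. For every $M$ there is a system with $r=1$, $N=3$ and $F^0>0$ having the following property. For every $p_1$ and all positive steps with $\sum\varepsilon_j=\infty$, if ties in Problem 2 are resolved by choosing a vertex, then all but finitely many points $x_j$ of (3) lie on one face of $R$, and $F\ge MF^0$ on that whole face.*

**Proof.** We use Kakutani's theorem ⁽¹⁴⁾: a real normed space of dimension at least three is Euclidean if each two-dimensional subspace is the range of a projection of norm one.

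Let $E$ be a two-dimensional subspace, and let $E'$ be the span of the vectors $\nabla F(a)$, $0\ne a\in E$. For such $a$ and $z\perp E'$ we have $F(a+z)\ge(\nabla F(a),a)=F(a)$. If $\dim E'\le2$, this gives a projection of norm one onto $E$. Hence some $E$ contains points $a_1,a_2,a_3$ with linearly independent gradients. No two of these points are parallel, so after multiplying them by nonzero numbers we may assume $a_1+a_2+a_3=0$. Choose $c\notin E$ with $(\nabla F(a_i),c)<0$ for $i=1,2,3$.

For $T\ge1/2$ the parallelogram $P=[a_2,a_3]+[0,Ta_1]$ contains $0$. The gradient is continuous and constant along rays. Thus, for large $T$, we have $(\nabla F,c)<0$ at all four vertices of $P$. For small $\tau$ and any $0<\tau'<\tau$, the same holds at all vertices of $R=P+[\tau'c,\tau c]$.

It follows from (3) that $(p_j,c)\to+\infty$, so eventually $x_j\in P+\tau c$. On this face $F\ge\tau\min_{a\in E}F(c+a)>0$, whereas $0<F^0\le\tau'F(c)$. Taking $\tau'$ small proves the theorem.

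The argument also applies to the everywhere differentiable cost $F^2$.

We turn to $F(x)=\frac12|x|^2$. Each of the following methods starts from an extremal $x_0$ and puts $x_j=x(p_j)$ for $j\ge1$.

(a) The iteration (3), that is, $p_j=-\sum_{s<j}\varepsilon_sx_s$, with prescribed steps that are *regular*: for some constant $C_0$,

$$\varepsilon_s\le C_0\varepsilon_t\quad(s\le t+1),\qquad\sum_t(1-\varepsilon_t/\varepsilon_{t+1})^2\le C_0.\tag{4}$$

This includes $\varepsilon_t=(t+1)^a$ for every $a\ge0$. The case $a=0$ is a constant step, and $a=1$ is the usual Frank–Wolfe rule $2/(t+2)$.

(b) Gilbert's method: $-p_1=x_0$, and $-p_{j+1}$ is the point of least norm on the segment $[-p_j,x_j]$.

(c) The fully corrective method: $-p_j$ is the point of least norm in $\operatorname{conv}(x_0,\dots,x_{j-1})$.

**Theorem 2.** *Let $F(x)=\frac12|x|^2$. For each of the methods (a), (b), (c) and each $k\ge2$, there are a system with $r=1$ and $n,N=O(k^2)$, and a starting extremal $x_0$, such that the first $k$ instances of Problem 2 have unique solutions and*

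$$\min_{\operatorname{conv}(x_0,\dots,x_k)}F-F^0\ \ge\ \frac{cD^2}{k\ln^4k}.\tag{5}$$

*The constant $c>0$ and the constant in $O(k^2)$ depend only on $C_0$ in case (a), and are absolute in cases (b) and (c).*

The classical upper bound $O(D^2/k)$ is thus sharp for one control, up to logarithms.

It suffices to treat large $k$, since an example for a larger $k$ also serves for smaller ones. Put

$$\nu=4(k+1),\qquad\ell=\lceil\log_2(\nu+1)\rceil,\qquad\eta=1/\ell\le1/4.$$

Take unit vectors $x_0,\dots,x_{\nu-1}$ in $\mathbb R^\nu$ with $(x_t,x_{t+1})=-\eta$ and all other pairs orthogonal. Their Gram matrix has its spectrum in $[1-2\eta,1+2\eta]$.

Supply these vectors to the method as its successive extremals. It produces vectors $p_j\in\operatorname{span}(x_0,\dots,x_{j-1})$ for $1\le j\le\nu$. We shall build a reachable set for which these answers are correct. Below, $C$ denotes constants of the kind allowed in the theorem.

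**Lemma 1.** *There are negative multiples $q_j$ of the $p_j$, forming a basis of $\mathbb R^\nu$, such that for $1\le j\le\nu$ and $0\le t<\nu$,*

$$(q_j,x_t)=\alpha_j\beta_t1_{t<j}+d_j1_{t=j-1}-\eta1_{t=j}.\tag{6}$$

*Here $\alpha_j,\beta_t>0$ and, for a constant $C_1\ge1$,*

$$\alpha_j\beta_t\le C_1\ \ (t<j),\qquad\alpha_j\beta_{j-1}\ge\tfrac12,\qquad0\le d_j\le C_1\eta,\qquad\sum_{j<\nu}\Big(1-\frac{\alpha_{j+1}}{\alpha_j}\Big)^2\le C_1.\tag{7}$$

**Proof.** In each case $-p_j$ turns out to be a positive combination of $x_0,\dots,x_{j-1}$. We scale it so that $x_{j-1}$ has coefficient $1$. The resulting vectors $q_j$ then form a basis.

In case (a), put $\varepsilon_{-1}=0$ and

$$\alpha_j=1/\varepsilon_{j-1},\qquad\beta_t=\varepsilon_t-\eta(\varepsilon_{t-1}+\varepsilon_{t+1}),\qquad d_j=\eta\varepsilon_j/\varepsilon_{j-1}.$$

Then (6) holds, and (7) follows from (4) when $\eta$ is small.

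We reduce (b) to (a). Write $y_j=-p_{j+1}=(1-\gamma_j)y_{j-1}+\gamma_jx_j$, with $y_0=x_0$ and $\gamma_0=1$, and put $f_j=|y_j|^2$. Since $(y_{j-1},x_j)=-\eta\gamma_{j-1}$, the line search gives

$$\gamma_j=\frac{f_{j-1}+\eta\gamma_{j-1}}{1+f_{j-1}+2\eta\gamma_{j-1}},\qquad f_{j-1}-f_j=\gamma_j^2|x_j-y_{j-1}|^2.\tag{8}$$

As $(y_{j-1},x_j)\le0$, we have $f_j\le f_{j-1}/(1+f_{j-1})$. Together with the bound on the Gram matrix, this yields

$$\frac{1-2\eta}{j+1}\le f_j\le\frac1{j+1}.$$

By (8), $f_{j-1}/(1+f_{j-1})\le\gamma_j\le1/2$, and by induction $\gamma_j\le4/(j+1)$. Hence $\gamma_j=f_{j-1}+\eta\gamma_{j-1}+O(j^{-2})$ and $f_{j-1}-f_j=O(j^{-2})$. Therefore

$$|\gamma_{j+1}-\gamma_j|\le\eta|\gamma_j-\gamma_{j-1}|+O(j^{-2}),$$

which gives $|\gamma_{j+1}-\gamma_j|=O(j^{-2})$.

The vector $y_j$ is proportional to $\sum_{s\le j}\varepsilon_sx_s$, where $\varepsilon_s=\gamma_s\prod_{i=1}^s(1-\gamma_i)^{-1}$. The ratio $\varepsilon_{j-1}/\varepsilon_j=(1-\gamma_j)\gamma_{j-1}/\gamma_j$ equals $1+O(1/j)$ and is bounded away from zero. Moreover, $(1-\gamma_i)^{-1}\ge1+f_{i-1}\ge(1+1/i)^{1-2\eta}$. For $s\le t<\nu$ this gives $\varepsilon_s/\varepsilon_t\le C\nu^{2\eta}\le4C$. With $\varepsilon_\nu=\varepsilon_{\nu-1}$, condition (4) holds in the required range with an absolute constant.

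In case (c), let $E_j$ be the adjacency matrix of the path on $j$ vertices, and put

$$\lambda=(I-\eta E_j)^{-1}\mathbf1=\sum_{i\ge0}\eta^iE_j^i\mathbf1.$$

The entries of $\lambda$ lie in $[1,2]$. The point of least norm in the affine hull of $x_0,\dots,x_{j-1}$ is proportional to $\sum\lambda_sx_s$, so it lies in their convex hull. Thus (6) holds with $\beta_t=1$, $d_j=0$ and $\alpha_j=1/\lambda_{j-1}$. For $i<j$, the last entries of $E_j^i\mathbf1$ and $E_{j+1}^i\mathbf1$ coincide, since they count walks of length $i$ from an end of the path. Hence $|1/\alpha_{j+1}-1/\alpha_j|\le2^{1-j}$, and (7) follows. The lemma is proved.

The next lemma supplies the pieces of the system. The number $s_t$ will be the value of a control at iteration $t$, and $\chi_j$ will be a negative multiple of its switching function at iteration $j$.

**Lemma 2.** *Let $J$ be a finite set, let $a,b\in[0,1]^J$ satisfy $a_jb_j=0$ for all $j$, and let $0<\delta\le1/4$. There are random vectors $\chi\in[0,\infty)^J$ and $s\in\{0,1\}^J$ with $\chi_js_j=0$ such that*

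$$\mathbb E\chi_j=1+2\delta,\qquad\mathbb Es_t=\frac\delta{1+2\delta},\qquad\mathbb E\chi_js_t=a_jb_t+\delta1_{t\ne j},\tag{9}$$

*and, for every $\theta\in\mathbb R^J$,*

$$\mathbb E(\theta,\chi)^2\le C\delta^{-1}\big[(\theta,a)^2+(\theta,\mathbf1)^2+|\theta|^2\big].\tag{10}$$

**Proof.** Let $\rho=\delta/(2+4\delta)$, and let $B(b)$ be the law of independent bits with means $b_t$. Take

- with probability $\rho$: $\chi=a/\rho$ and $s\sim B(b)$;
- with probability $\rho$: $\chi=(\mathbf1-a)/\rho$ and $s=0$;
- with probability $\rho$: $\chi=0$ and $s\sim B(\mathbf1-b)$;
- with probability $2\rho$: $s\sim B(\mathbf1/2)$ and $\chi=2\delta(\mathbf1-s)/\rho$;
- otherwise: $\chi=s=0$.

Adding the contributions of these cases gives (9) and (10).

**Proof of Theorem 2.** Put $\ell'=\ell+3$ and $\delta=\eta/(C_1\ell')$. We define $\ell'$ random pairs $(\chi,s)$ indexed by $\{0,\dots,\nu\}$, which we call layers. In every layer but the last, the index set is cut into intervals, and Lemma 2 is applied independently on each interval. Entries of $a$ and $b$ that are not specified are zero.

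In layer $l=1,\dots,\ell$ we use the dyadic intervals $J$ of length $2^l$, with left and right halves $J^-$ and $J^+$, all intersected with the index set. If $J^+$ is nonempty, put $\alpha_J=\max_{j\in J^+}\alpha_j$ and

$$a_j=\alpha_j/\alpha_J\quad(j\in J^+),\qquad b_t=\alpha_J\beta_t/C_1\quad(t\in J^-).$$

By (7), these numbers lie in $[0,1]$. In the next two layers we use the pairs $\{j-1,j\}$, with $j$ even and odd respectively, and put $a_j=1$, $b_{j-1}=d_j/C_1$. Remaining indices are singletons. In the last layer $s$ is uniform on $\{0,1\}^{\nu+1}$ and $\chi=2\delta(\mathbf1-2s)$, so that $\mathbb E\chi_js_t=-\delta1_{t=j}$.

Now choose a layer uniformly at random and multiply its $\chi$ by $C_1\ell'$. Define a random vector $g\in\mathbb R^\nu$ by $(q_j,g)=\chi_j$ for $1\le j\le\nu$.

Each pair $t<j$ lies in $J^-\times J^+$ for exactly one dyadic interval $J$. Within a layer, indices from different intervals give $\mathbb E\chi_j\,\mathbb Es_t=\delta$. Hence (6) and (9) imply

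$$\mathbb E\,s_t(q_j,g)=(q_j,x_t)+C_1(\ell'-1)\delta.$$

Since the $q_j$ form a basis, there is a single vector $y$ such that

$$x_t=y+\mathbb E\,s_tg\qquad(0\le t<\nu).\tag{11}$$

Next we prove that

$$\mathbb E(v,g)^2\le C\ell^4\qquad\text{whenever }|v|=1.\tag{12}$$

Write $v=\sum_{j=1}^\nu\theta_jq_j$ and $\theta_0=0$. For $t,j<\nu$ put

$$\tau_t=\alpha_{t+1}^{-1}\sum_{i>t}\alpha_i\theta_i,\qquad\kappa_j=\alpha_{j+1}/\alpha_j,$$

and let $\tau_\nu=0$, $\kappa_\nu=1$. Then $\theta_j=\tau_{j-1}-\kappa_j\tau_j$, so $|\theta|\le C|\tau|$. By (6),

$$(v,x_t)=\alpha_{t+1}\beta_t\tau_t+d_{t+1}\theta_{t+1}-\eta\theta_t.$$

Since $\sum_t(v,x_t)^2\le3/2$, we obtain $(\frac12-C\eta)|\tau|\le\sqrt{3/2}$. Thus $|\tau|\le5$ for large $k$. For $1\le i\le i'\le\nu$ we have

$$\sum_{j=i}^{i'}\theta_j=\tau_{i-1}-\tau_{i'}+\sum_{j=i}^{i'}(1-\kappa_j)\tau_j,\qquad\sum_{j=i}^{i'}\alpha_j\theta_j=\alpha_i\tau_{i-1}-\alpha_{i'}\kappa_{i'}\tau_{i'}.$$

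By (7) and the Cauchy–Schwarz inequality, the bracket in (10) for an interval $[i,i']$ is therefore at most $C\sum_{j=i-1}^{i'}\tau_j^2$. (The index $0$ contributes nothing.) The sum of these brackets over a layer is bounded by a constant, and so is $(\sum_j\theta_j)^2$. The intervals are independent, so before the rescaling each layer built from Lemma 2 has $\mathbb E(\theta,\chi)^2\le C/\delta$. The last layer gives $4\delta^2|\theta|^2$. Multiplying by $(C_1\ell')^2$ proves (12).

Replace $g$ by $g(s)=\mathbb E(g\mid s)$. This preserves (11) and (12). In all layers but the last, $\chi_j=0$ when $s_j=1$, and $\chi_j\ge0$ when $s_j=0$. In the last layer every pattern $s$ occurs, and $\chi_j$ has the strict sign of $1-2s_j$. As $p_j$ is a negative multiple of $q_j$, we get

$$(p_j,g(s))>0\ \text{ if }s_j=1,\qquad(p_j,g(s))<0\ \text{ if }s_j=0.\tag{13}$$

By Carathéodory's theorem, the law of $s$ can be replaced by probabilities $\pi_i>0$ on $N\le2\nu^2+1$ patterns $s^i$, without changing $\mathbb E\,gg^{\mathsf T}$ or the vectors $\mathbb E\,s_tg$, $t<\nu$. Put

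$$Z=y+\sum_i[0,\pi_ig(s^i)].$$

By (12), the width of $Z$ in a unit direction $v$ is $\sum_i\pi_i|(v,g(s^i))|\le C\ell^2$. By (11), all the $x_t$ belong to $Z$. By (11) and (13), $x_j$ is the unique maximizer of $(p_j,x)$ on $Z$ for $1\le j<\nu$. So the method, run on $Z$, does produce $x_1,\dots,x_k$.

On $\operatorname{conv}(x_0,\dots,x_k)$ the Gram matrix gives $F\ge1/(4(k+1))$. At the mean of all $\nu$ vectors, $F\le1/(2\nu)=1/(8(k+1))$. This proves (5) for $Z$.

Finally, replace the generators by $(\pi_ig(s^i),\epsilon e_i)\in\mathbb R^{\nu+N}$, and start at the vertex with controls $(s_0^i)_i$. The new set is a parallelepiped, hence a reachable set with $r=1$. Each $p_j$ depends continuously on the preceding extremals, and the inequalities (13) are strict. For small $\epsilon>0$ the first $k$ controls are therefore unchanged, and (5) persists with a smaller $c$. The theorem is proved.

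We now show that the exponent in (5) belongs to these methods and not to the problem. We average $m$ extremals at each step, with adjoint vectors that perform random walks along the corrections already made.

Choose an extremal $X_0$, and put $G_0=\nabla F(X_0)$, $p_0=0$ and $w_0^1=\dots=w_0^m=0$. For $t=1,\dots,K$ compute

$$\begin{gathered}
q_t=p_{t-1}-tG_{t-1},\qquad\bar x_t=\frac1m\sum_{j=1}^mx(q_t+w_{t-1}^j),\\
X_t=\frac{t-1}{t+1}X_{t-1}+\frac2{t+1}\bar x_t,\qquad G_t=\nabla F(X_t),\\
p_t=p_{t-1}-tG_t,\qquad v_t=p_t-q_t,\qquad w_t^j=w_{t-1}^j+\xi_t^jv_t.
\end{gathered}\tag{14}$$

Here the $\xi_t^j$ are independent standard normal numbers, and ties in Problem 2 are resolved by any fixed measurable rule. Every $X_t$ lies in $R$.

The weights and the prediction $q_t$ come from ⁽⁹⁾. Averaging over random perturbations is used in ⁽⁶⁾, ⁽¹⁵⁾, and persistent perturbations like $w_t^j$ occur in ensemble sampling ⁽¹⁶⁾. What we use is that a single collection of such walks smooths all $N$ summands of (2) at once, although the method never sees them separately.

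**Theorem 3.** *Assume conditions 1 and 2, and let $\nabla F$ be $L$-Lipschitz on $\mathbb R^n$. With $\Lambda=\ln(2Kmr)$ and an absolute constant $C$,*

$$\mathbb EF(X_K)-F^0\le CLD^2\Big(\frac{r^2\Lambda}{K^2}+\frac{r^5\Lambda^2}{Km^2}\Big).\tag{15}$$

*In particular, for $k\ge\max(3,r^3)$ one can choose $K$ and $m$ with $Km\le k$ so that*

$$\mathbb EF(X_K)-F^0\le CLD^2r^4k^{-4/3}\ln^{5/3}k.$$

For a convex function $f$ and a standard normal number $\xi$, write

$$\Delta_uf(z)=f(z+u)+f(z-u)-2f(z),\qquad\psi_f(z,v)=\mathbb E\,\Delta_{(1+\xi)v}f(z).$$

We first treat one summand of (2).

**Lemma 3.** *Let $f$ be a norm on $\mathbb R^r$ with $f\le|\cdot|$. For $1\le t\le K$, let $q_t,v_t\in\mathbb R^r$ be bounded random vectors determined by the $\xi_s^j$ with $s<t$, and let $w_t^j=\sum_{s\le t}\xi_s^jv_s$. For any nonrandom vectors $c_t$, put*

$$V^2=\mathbb E\sum_t|v_t|^2,\qquad S^2=V^2+\mathbb E\sum_t|q_t-c_t|^2,\qquad\Theta=\sqrt{r\Lambda}+\frac{r^2\Lambda\sqrt K}m.$$

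*Then*

$$\mathbb E\sum_t\frac1m\sum_j\psi_f(q_t+w_{t-1}^j,v_t)\le C(\Theta V+K^{-3}S).\tag{16}$$

**Proof.** The function $\psi=\psi_f$ satisfies $0\le\psi(z,v)\le3|v|$. It is $4$-Lipschitz in $z$ and $3$-Lipschitz in $v$.

For a positive definite matrix $\Sigma$, write $\|u\|_\Sigma^2=(u,\Sigma^{-1}u)$. The function $y\mapsto f(z+y+u)-f(z+y)$ is bounded by $|u|$. By Pinsker's inequality, the densities of $N(0,\Sigma)$ and $N(-u,\Sigma)$ differ by at most $\|u\|_\Sigma$ in $L^1$. Thus, for a standard normal vector $\zeta$, we have $\mathbb E\Delta_uf(z+\Sigma^{1/2}\zeta)\le|u|\,\|u\|_\Sigma$, and consequently

$$\mathbb E\psi(z+\Sigma^{1/2}\zeta,v)\le2|v|\,\|v\|_\Sigma.\tag{17}$$

By homogeneity assume $S=1$. Put $M=(2Kmr)^4$ and $\Sigma_t=\sum_{s\le t}v_sv_s^{\mathsf T}$, and let $b_t$ be the inner average in (16). Let $Y^2=\sum_t(|v_t|^2+|q_t-c_t|^2)$. Since $\sum b_t\le3\sqrt K\,Y$, the event $Y>M$ contributes at most $3\sqrt K/M$ to (16).

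Fix $t$. Rounding to a grid gives a nonrandom set $\mathcal N$ of triples $(q,v,\Sigma)$, with $v\ne0$, $\Sigma$ positive definite and $\ln|\mathcal N|\le Cr^2\Lambda$, such that whenever $Y\le M$ some triple satisfies

$$|q-q_t|\le M^{-1},\qquad|v-v_t|\le M^{-2},\qquad M^{-2}I\preceq\Sigma-\Sigma_{t-1}\preceq2M^{-2}I.\tag{18}$$

For each triple define

$$Z_s=1_{\Sigma_s\preceq\Sigma}\prod_{j=1}^m\mathbb E_\zeta\exp\frac{\psi\big(q+w_s^j+(\Sigma-\Sigma_s)^{1/2}\zeta,\ v\big)}{3|v|}.$$

Given the $\xi$'s before step $s$, the matrix $\Sigma_s$ is known. If $\Sigma_s\preceq\Sigma$, then $\xi_s^jv_s+(\Sigma-\Sigma_s)^{1/2}\zeta$ has law $N(0,\Sigma-\Sigma_{s-1})$. By independence in $j$, the conditional mean of $Z_s$ is $1_{\Sigma_s\preceq\Sigma}Z_{s-1}$. Using (17) and $e^x\le1+2x$ on $[0,1]$, we get

$$\mathbb EZ_{t-1}\le Z_0\le\exp(2m\|v\|_\Sigma).$$

By Markov's inequality, outside an event of probability at most $M^{-2}$, all triples satisfy

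$$\ln Z_{t-1}\le2m\|v\|_\Sigma+Cr^2\Lambda.$$

On $Y\le M$, the exceptional event contributes at most $3/M$ to $\mathbb Eb_t$. Otherwise Jensen's inequality, applied to a triple satisfying (18), gives

$$\frac1m\sum_j\psi(q+w_{t-1}^j,v)\le C|v|\Big(\|v\|_\Sigma+\frac{r^2\Lambda}m\Big)+\frac{C\sqrt r}M.$$

The left side is also at most $3|v|$. Put $a_t=\|v_t\|_{\Sigma_{t-1}+M^{-2}I}$. Then (18) gives $\|v\|_\Sigma\le a_t+1/M$. Passing from $(q,v)$ to $(q_t,v_t)$, we find

$$b_t\le C|v_t|\Big(\min(1,a_t)+\frac{r^2\Lambda}m\Big)+\frac{C\sqrt r}M.$$

On $Y\le M$, the usual determinant identity gives

$$\prod_t(1+a_t^2)=\det(I+M^2\Sigma_K)\le(1+M^4)^r,$$

so $\sum_t\min(1,a_t^2)\le Cr\Lambda$. Summing over $t$, and using the Cauchy–Schwarz inequality and $K\sqrt r/M\le K^{-3}$, proves the lemma.

**Proof of Theorem 3.** Let $h(p)=\max_{x\in R}(p,x)$, and put

$$H_t=\frac1m\sum_jh(p_t+w_t^j),\qquad B_t=\frac1m\sum_j\psi_h(q_t+w_{t-1}^j,v_t).$$

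For $z=q_t+w_{t-1}^j$, the point $x(z)$ is a subgradient of $h$ at $z$. Hence

$$h(z+u)\le h(z)+(u,x(z))+\Delta_uh(z),\qquad h(z)\le h(p_{t-1}+w_{t-1}^j)+(q_t-p_{t-1},x(z)).$$

Take $u=(1+\xi_t^j)v_t$ and average. Both $v_t$ and $x(z)$ are determined before $\xi_t^j$ is drawn, so

$$\mathbb EH_t\le\mathbb E\big[H_{t-1}-t(G_t,\bar x_t)+B_t\big].$$

Let $x^0$ solve Problem 1. We have $H_0=0$, and $\mathbb EH_K\ge\mathbb E(p_K,x^0)$ because $\mathbb Ew_K^j=0$. Therefore

$$\mathbb E\sum_tt(G_t,\bar x_t-x^0)\le\mathbb E\sum_tB_t.\tag{19}$$

Convexity and the Lipschitz condition on $\nabla F$ give

$$F(X_{t-1})\ge F(X_t)+(G_t,X_{t-1}-X_t)+\frac{|G_t-G_{t-1}|^2}{2L},\qquad F^0\ge F(X_t)+(G_t,x^0-X_t).$$

Multiply these by $t(t-1)/2$ and $t$ respectively, and sum over $t$. Note that $v_t=-t(G_t-G_{t-1})$, so $|v_1|\le LD$ and $|v_t|\le2LD$. With $V^2=\mathbb E\sum_t|v_t|^2$, (19) yields

$$\frac{K(K+1)}2\big(\mathbb EF(X_K)-F^0\big)\le\mathbb E\sum_tB_t-\frac{V^2}{8L}+\frac{LD^2}8.\tag{20}$$

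Let $h_i$ be the support function of $A^i\varphi(U)$. By John's ellipsoid theorem, $h_i(p)+h_i(-p)=f_i(T_ip)$, where $T_i:\mathbb R^n\to\mathbb R^r$ is linear and $f_i$ is a norm with $r^{-1/2}|z|\le f_i(z)\le|z|$. Widths add under Minkowski sums, and second differences of convex functions are nonnegative. Hence

$$\sum_i|T_ip|\le\sqrt r\,D|p|,\qquad\psi_h(z,v)\le\sum_i\psi_{f_i}(T_iz,T_iv).$$

For any square integrable random vectors $y_t$, it follows that

$$\sum_i\Big(\mathbb E\sum_t|T_iy_t|^2\Big)^{1/2}\le\sqrt{3r}\,D\Big(\mathbb E\sum_t|y_t|^2\Big)^{1/2}.\tag{21}$$

Indeed, as in the little Grothendieck theorem ⁽¹⁷⁾, take $p$ to be a centered Gaussian vector with covariance $\mathbb E\sum_ty_ty_t^{\mathsf T}$. Then $\mathbb E|T_ip|^4\le3(\mathbb E|T_ip|^2)^2$, and Hölder's inequality gives $(\mathbb E|T_ip|^2)^{1/2}\le\sqrt3\,\mathbb E|T_ip|$. Summation over $i$ gives (21).

Put $c_t=-\frac12t(t+1)G_0$, so that $|q_t-c_t|\le K^2LD$. Apply Lemma 3 to $f_i$, $T_iq_t$, $T_iv_t$ and $T_ic_t$, and denote the resulting quantities by $V_i$ and $S_i$. By (21),

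$$\sum_iV_i\le\sqrt{3r}\,DV,\qquad\sum_iS_i\le C\sqrt r\,K^{5/2}LD^2.$$

Thus $\mathbb E\sum_tB_t\le C\sqrt r\,D(\Theta V+LD)$. Substituting in (20) and maximizing over $V$ gives (15). For the last assertion take $K=\lceil k^{2/3}/(r\ln^{1/3}k)\rceil$ and $m=\lfloor k/K\rfloor$. The theorem is proved.

For one control and a quadratic cost, then, methods (a)–(c) need at least order $\epsilon^{-1}$ extremals in the worst case to reach error $\epsilon D^2$. The process (14) reaches this error in expectation with order $\epsilon^{-3/4}$ extremals. Both counts omit logarithmic factors.

We do not know whether the exponent $4/3$ is best possible. It cannot exceed $2$ for methods whose adjoint vectors stay in the span of the extremals already found, as those of (14) do for $F=\frac12|x|^2$. This follows from the standard chain construction ⁽¹⁸⁾. Take

$$R=e_0+\sum_{i=1}^{2k+1}[0,e_i-e_{i-1}],$$

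start at $e_0$, and resolve ties by $u=0$. The first $k$ extremals lie in $\operatorname{span}(e_0,\dots,e_k)$ and have coordinate sum $1$, while $F^0=1/(4(k+1))$ and $D^2\le8(k+1)$. Every convex combination of these extremals therefore has error at least $D^2/(32(k+1)^2)$.
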